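# Non-local stability and the sharp time horizon of Newton-based stochastic extremum seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton-based stochastic extremum seeking algorithms of Liu and Krstic are known to be stable near the extremum, over a horizon of unspecified length. For strictly concave quadratic maps, we prove their decay estimate from every initial state with a negative definite inverse-Hessian estimate. As the correlation time $\varepsilon$ of the perturbation tends to zero, the estimate holds almost surely up to time $e^{R/\varepsilon}$, with an exactly identified residual, for every $R$ below a sharp threshold $V>0$. A logarithmically growing bandwidth makes the horizon infinite. For a scalar gain, we find $V$ asymptotically when the signal-to-noise ratio of the Hessian estimate is small. For smooth, uniformly asymptotically stable plants and small, slow perturbations, we treat the full closed loop rather than its reduced model. This result is non-local for quadratic steady-state maps and, under a condition on the gains, for maps with an everywhere negative definite Hessian.

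## 1. Introduction

Extremum seeking optimizes the steady-state output of a system using only measurements of that output. For periodic perturbations, local stability was proved in Krstic and Wang (2000) and non-local stability in Tan, Nešić, and Mareels (2006). The multivariable Newton scheme of Ghaffari, Krstic, and Nešić (2012) makes the local convergence rate independent of the Hessian. Later deterministic work includes Lie bracket Newton designs (Labar, Garone, Kinnaert, & Ebenbauer, 2019) and unbiased convergence (Yilmaz, Diagne, & Krstic, 2024). McNamee, Nili Ahmadabadi, and Krstic (2025) give a general semi-global theory for almost periodic perturbations, and point out that the Riccati filter can escape in finite time.

In the stochastic case, Liu and Krstic (2014) introduced the Newton algorithm and analyzed it with the averaging theory of Liu and Krstic (2010). Their Theorems 3.1 and 4.1 bound the error by a decaying exponential plus a residual. The initial error must be small, the horizon $T(\varepsilon)$ is only known to tend to infinity, and a dynamic plant is replaced by its steady-state map. They leave non-local stability, and the averaging and singular perturbation tools it requires, as open problems.

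The discrete-time theory in Liu and Krstic (2015) also treats the reduced model, and the extension to delays in Silva, Pellanda, and Oliveira (2025) does not quantify $T(\varepsilon)$. Results with plant dynamics exist for other algorithms. These include sampled-data stochastic approximation (Khong, Tan, Manzie, & Nešić, 2015) and a periodically perturbed controller under process noise, for which Guay, Wang, Cao, and Damjanovic (2026) obtain exponential lower bounds on residence times.

In this paper we keep the update laws of Liu and Krstic (2014) and improve their theorems in four ways.

1. For strictly concave quadratic maps, any initial parameter and any negative definite initial Riccati state are allowed. The admissible $\varepsilon$ depends on them.
2. The horizon is $e^{R/\varepsilon}$ for every $R<V$, and for no $R>V$. With a logarithmically growing bandwidth the horizon is infinite. Slightly faster growth gives exact convergence of the estimates on quadratic maps.
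3. For quadratic maps and a scalar gain, $V\sim\rho^2/h$ as $\rho\to0$, where $\rho$ is an explicit signal-to-noise ratio and $h$ is the filter bandwidth. Thus the Hessian, which does not affect the convergence rate, does govern the horizon.
4. For stable dynamic plants and small, slow perturbations, the estimate holds for the full closed loop, up to an arbitrarily small change of the residual.

The probabilistic method is classical in outline. Large deviations and exponential exit times in averaging go back to Freidlin (1978); see also Kifer (2009). Our almost sure step is a law of the type of Erdős and Rényi (1970), which Kifer (2016) brought into averaging. Logarithmic schedules are familiar from annealing and stochastic approximation (Hajek, 1988; Benaïm, 1999), and Kassing and Miwa (2026) study increasing time-scale separation. Our contribution is the non-local and closed-loop analysis of the Newton algorithms and the evaluation of their threshold.

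Section 2 explains the mechanism for one parameter. Section 3 treats multi-parameter static maps, Section 4 treats dynamic systems, and Section 5 gives an example. The averaging theorem and the computation of $V$ are in the appendices. Throughout, "a.s. for small $\varepsilon$" means that with probability one there is a random $\varepsilon_0>0$ such that the statement holds for all $\varepsilon<\varepsilon_0$.

## 2. Single-parameter algorithm for static maps

Consider the map
$$y=f^*+\tfrac12H(\theta-\theta^*)^2,\qquad H<0. \tag{1}$$
Let $\eta(t)=\chi(t/\varepsilon)$, where $d\chi=-\chi\,du+q\,dW$ is an Ornstein–Uhlenbeck (OU) process. In stationarity, $\sin^2\chi=(1-\cos2\chi)/2$ has mean, variance and autocorrelation
$$G_0(q)=\frac{1-e^{-q^2}}2,\qquad G_2(q)=\frac{(1-e^{-2q^2})^2}8,\qquad r_q(u)=\frac{\cosh(2q^2e^{-u})-1}{\cosh(2q^2)-1}. \tag{2}$$
With $a,k,h,q>0$, the algorithm is $\theta=\hat\theta+a\sin\eta$ and
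$$\dot{\hat\theta}=-k\Gamma My,\qquad \dot\Gamma=h\Gamma-h\Gamma^2Ny,\qquad M=\frac{\sin\eta}{aG_0},\qquad N=\frac{2(\sin^2\eta-G_0)}{a^2G_2}. \tag{3}$$

The variable $P=-1/\Gamma$ satisfies $\dot P=-hP-hNy$, and the average of $-Ny$ is $|H|$ for every $\hat\theta$. On average, then, $P$ tends to $|H|$ from any positive value. An atypical stretch of the perturbation can nevertheless drive $P$ toward zero. The following result says how long the algorithm lasts.

**Theorem 2.1.** *Consider the map (1) under the update law (3). There is $V\in(0,\infty]$ such that the following holds for all $\hat\theta(0)\in\mathbb R$ and $\Gamma(0)<0$. If $0<R<V$, then a.s. for small $\varepsilon$ the state stays in a fixed compact subset of $\mathbb R\times(-\infty,0)$ until time $e^{R/\varepsilon}$. If $R>V$, then a.s. for small $\varepsilon$ it leaves any given compact subset before that time. If $f^*\ne0$ and $a\to0$ with the other parameters fixed, then*
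$$V\sim\frac{G_2(q)}{8\int_0^\infty r_q(u)\,du}\cdot\frac{H^2a^4}{h\,(f^*)^2}. \tag{4}$$

*Proof.* This is the case $n=1$ of Theorems 3.1 and 3.2 below. In (16) we have $y_0=f^*+O(a^2)$ and $\sigma^2(N)=8\int_0^\infty r_q\,du/(a^4G_2)$, which gives (4). ∎

## 3. Multi-parameter algorithm for static maps

### 3.1. Algorithm and average system

Consider
$$y=f(\theta)=f^*+\tfrac12(\theta-\theta^*)^TH(\theta-\theta^*),\qquad\theta\in\mathbb R^n, \tag{5}$$
where $A=-H$ is positive definite, with extreme eigenvalues $\lambda_{\min},\lambda_{\max}$. Let
$$d\chi_i=-c_i\chi_i\,du+\sqrt{c_i}\,q_i\,dW_i,\qquad \eta(t)=\chi(u(t)),\qquad u(t)=\int_0^t\Omega(t')\,dt', \tag{6}$$
where $c_i,q_i>0$ and the $W_i$ are independent Wiener processes. We use three schedules, each with a bandwidth $\Omega$, a horizon $T_\varepsilon$ and a level $R$:

- **(S1)** $\Omega=1/\varepsilon$, $\;T_\varepsilon=e^{R/\varepsilon}$, $\;R>0$.
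- **(S2)** $\Omega=1/\varepsilon+R^{-1}\ln(1+t)$, $\;T_\varepsilon=\infty$, $\;R>0$.
- **(S3)** $\Omega=1/\varepsilon+\ln^2(1+t)$, $\;T_\varepsilon=\infty$, $\;R=0$.

Schedule (S1) is the perturbation of Liu and Krstic (2014), with $\varepsilon_i=\varepsilon/c_i$.

Write $s_i=\sin\eta_i$ and $Q=[-1,1]^n$. Let $\mu$ be the invariant law of $s$ on $Q$, and write $\nu(F)=\int F\,d\nu$. The amplitudes are $a_i=a\bar a_i$ with fixed $\bar a_i>0$. Set
$$S_i=a_is_i,\qquad M_i=\frac{s_i}{a_iG_0(q_i)},\qquad N_{ii}=\frac{2(s_i^2-G_0(q_i))}{a_i^2G_2(q_i)},\qquad N_{ij}=M_iM_j\ \ (i\ne j). \tag{7}$$
With $K=\operatorname{diag}(k_i)>0$ and $h>0$, the algorithm is
$$\theta=\hat\theta+S,\qquad\dot{\hat\theta}=-K\Gamma My,\qquad\dot\Gamma=h\Gamma-h\Gamma Ny\Gamma. \tag{8}$$
Its state space is $D=\mathbb R^n\times\{\Gamma=\Gamma^T<0\}$.

Put $\tilde\theta=\hat\theta-\theta^*$, $\tilde\Gamma=\Gamma-H^{-1}$ and $\Lambda=(\tilde\theta,\tilde\Gamma)$. We use $|\cdot|$ for the Euclidean norm of all entries and $\|\cdot\|$ for the operator norm. Independence and symmetry of the $s_i$ give
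$$\mu(M)=0,\qquad\mu(N)=0,\qquad\mu(My)=-A\tilde\theta,\qquad\mu(Ny)=-A. \tag{9}$$

The Riccati equation was obtained by inverting a linear filter (Ghaffari et al., 2012). We undo this inversion by setting $P=-\Gamma^{-1}$. The average system becomes
$$\dot P=-h(P-A),\qquad\dot{\tilde\theta}=-K\tilde\theta+KP^{-1}(P-A)\tilde\theta. \tag{10}$$
Hence $P(t)=A+e^{-ht}(P(0)-A)\ge pI_n$, where $p>0$ is the smallest of the eigenvalues of $A$ and $P(0)$. Also $\tilde\Gamma(t)=e^{-ht}P(t)^{-1}P(0)\tilde\Gamma(0)$. Applying Gronwall's inequality to $|\tilde\theta|$, we see that every average solution in $D$ satisfies $|\Lambda^{\rm ave}(t)|\le c|\Lambda(0)|e^{-\gamma t}$, with
$$\gamma=\min\{k_1,\dots,k_n,h\},\qquad c=\max\Big\{\frac{\|P(0)\|}p,\ \exp\frac{\|K\|\,\|P(0)-A\|}{hp}\Big\}. \tag{11}$$

### 3.2. Stability and its horizon

We measure the excess of the true solution over this envelope by
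$$E_\varepsilon=\sup_{0\le t<T_\varepsilon}\big\{|\Lambda(t)|-c|\Lambda(0)|e^{-\gamma t}\big\}, \tag{12}$$
with $E_\varepsilon=\infty$ if the solution ceases to exist before $T_\varepsilon$.

Appendix A assigns a cost to deviations of the perturbation from its law $\mu$. It defines $\mathcal R(R)$ as the closure of the set of states reachable from the equilibrium at cost at most $R$, and $\delta(R)$ as the radius of this set about the equilibrium. The threshold $V$ is the level at which $\mathcal R(R)$ stops being a compact subset of the region of attraction. None of these depends on the initial condition.

By (10) and (11), the average system has a Hurwitz linearization and its region of attraction is all of $D$. At the equilibrium, the right side of (8) does not vanish identically in $s$, since $N_{11}y$ is a nonconstant polynomial. Theorem A.1 therefore gives the following result.

**Theorem 3.1.** *Consider the map (5) under the update law (8). Then $V>0$, and $\delta(R)$ is of exact order $\sqrt R$ as $R\to0$. For every initial condition in $D$, with $c,\gamma$ given by (11), the following hold.*

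*(i) Let $R<V$, under any of the three schedules. Then a.s. for small $\varepsilon$ the state stays in a fixed compact subset of $D$ on $[0,T_\varepsilon)$, and*
$$\lim_{\varepsilon\to0}E_\varepsilon=\delta(R)\quad\text{a.s.} \tag{13}$$
*In particular,*
$$\lim_{\varepsilon\to0}\mathbb P\big\{|\Lambda(t)|\le c|\Lambda(0)|e^{-\gamma t}+\delta,\ \forall t\in[0,T_\varepsilon)\big\}=\begin{cases}1,&\delta>\delta(R),\\0,&\delta<\delta(R).\end{cases} \tag{14}$$

*(ii) Let $R>V$, under (S1) or (S2). For every compact $\mathcal C\subset D$, a.s. for small $\varepsilon$ the state leaves $\mathcal C$ before $T_\varepsilon$.*

*(iii) Under (S3), a.s. for small $\varepsilon$, $\hat\theta(t)\to\theta^*$ and $\Gamma(t)\to H^{-1}$ as $t\to\infty$.*

**Remark 3.1.** Given $\delta>0$, choose $R\in(0,V)$ with $\delta(R)<\delta$. Part (i) under (S1) then gives both conclusions of Theorem 3.1 of Liu and Krstic (2014), on all of $D$ and with an exponentially long horizon.

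We now evaluate $V$. For $F\in C(Q)$ and stationary $\chi$, let
$$\sigma^2(F)=2\int_0^\infty\operatorname{Cov}\big(F(\sin\chi(0)),F(\sin\chi(u))\big)\,du. \tag{15}$$
With $y_0(s)=f(\theta^*+S)$, define the signal-to-noise ratio of the Hessian estimate by
$$\rho=\min_{|v|=1}\frac{v^TAv}{\sigma(y_0\,v^TNv)}. \tag{16}$$
The next theorem is proved in Appendix B.

**Theorem 3.2.** *Consider (5) and (8). There is a constant $C$, depending only on $n,q_i,c_i,\bar a_i$ and the gains, such that*
$$\frac\rho C\le\frac{a^2\lambda_{\min}}{|f^*|+a^2\lambda_{\max}}\le C\rho$$
*and the following hold.*

*(i) $V\ge\rho^2/C$.*

*(ii) If $\rho\le1/C$, then $V\le(1+C\rho)\rho^2/h$.*

*(iii) If $K=kI_n$, then $hV/\rho^2\to1$ as $\rho\to0$, uniformly in $H$, $f^*$ and $a$.*

## 4. Closed-loop stability for dynamic systems

Consider a plant, with its inner control loop closed, in physical time $\tau$:
$$\frac{dx}{d\tau}=\Phi(x,\theta),\qquad y=g(x), \tag{17}$$
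where $\Phi$ and $g$ are smooth.

**Assumption 4.1.** There are a smooth map $l$, a radius $r_p\in(0,\infty]$ and a class $\mathcal{KL}$ function $\beta$ such that, for every constant $\theta$, $|x(0)-l(\theta)|<r_p$ implies $|x(\tau)-l(\theta)|\le\beta(|x(0)-l(\theta)|,\tau)$ for all $\tau\ge0$.

**Assumption 4.2.** The map $f=g\circ l$ satisfies $\nabla f(\theta^*)=0$ and $H=\nabla^2f(\theta^*)<0$.

These assumptions follow from those of Liu and Krstic (2014). Their controller has the state $X=(\hat\theta,\hat G,\Gamma,\hat H,\zeta)$, applies $\theta=\hat\theta+S$, and evolves by
$$\begin{aligned}\dot{\hat\theta}&=-K\Gamma\hat G,&\dot{\hat G}&=-h_1\hat G+h_1(y-\zeta)M,&\dot\zeta&=h_2(y-\zeta),\\ \dot\Gamma&=h_0\Gamma-h_0\Gamma\hat H\Gamma,&\dot{\hat H}&=-h_1\hat H+h_1(y-\zeta)N,\end{aligned} \tag{18}$$
with $h_0,h_1,h_2>0$. Now $D$ is the set of states with $\hat H$ symmetric and $\Gamma=\Gamma^T<0$. The analysis has six steps.

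*Step 1. Relate the time scales.* Dots denote derivatives in the algorithm's time $t$. We tie $t$ to physical time by $u(t)=\omega\tau$, with $\omega\in(0,1]$. Physically, the perturbation is $\chi(\omega\tau)$ and all gains are multiplied by $\omega/\Omega(t)$. This factor is the constant $\omega\varepsilon$ under (S1), and it decreases slowly under (S2) and (S3). The *reduced system* is (18) with $y=f(\theta)$.

*Step 2. Find the limit of the average system.* Expand $f(\hat\theta+S)$ in $S$. Monomials in $s$ of odd degree have zero mean. Hence the average vector field of the reduced system is within $O(a^2)$, in $C^1$ on compact sets, of the field of the limit system
$$\begin{aligned}\dot{\hat\theta}&=KP^{-1}\hat G,&\dot{\hat G}&=h_1(\nabla f(\hat\theta)-\hat G),&\dot\zeta&=h_2(f(\hat\theta)-\zeta),\\ \dot P&=-h_0(P+\hat H),&\dot{\hat H}&=h_1(\nabla^2f(\hat\theta)-\hat H).\end{aligned} \tag{19}$$
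Here again $P=-\Gamma^{-1}$. At the equilibrium $X^0=(\theta^*,0,H^{-1},H,f(\theta^*))$ the Jacobian is block triangular. Its eigenvalues are $-h_0,-h_1,-h_2$ and the roots of $z^2+h_1z+h_1k_i$. Let $-\gamma_*<0$ be their largest real part, which does not depend on $H$. Let $\mathcal A^0\subset D$ be the region of attraction of $X^0$.

*Step 3. Examine the region of attraction.* We show that $\mathcal A^0$ contains every state with $\Gamma<0$ and $\hat H\le0$ in each of two cases:

- **(a)** $f$ is quadratic and the gains are arbitrary.
- **(b)** $\nabla^2f<0$ everywhere, $K=kI_n$ and $h_0<2h_1$.

In both cases (19) preserves $\hat H\le0$, and so $P(t)\ge e^{-h_0t}P(0)$.

In case (a), $\hat H\to H$ and $P\to-H$. Then $(\tilde\theta,\hat G)$ solves a linear system whose matrix converges to a Hurwitz matrix. It tends to zero, and $\zeta$ converges as well.

In case (b), use the heavy-ball energy $U=f(\theta^*)-f(\hat\theta)+\frac k{2h_1}\hat G^TP^{-1}\hat G$. Along (19),
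$$\dot U=-k\Big(1-\frac{h_0}{2h_1}\Big)\hat G^TP^{-1}\hat G+\frac{kh_0}{2h_1}\hat G^TP^{-1}\hat HP^{-1}\hat G\le0.$$
A strictly concave function with a maximum has compact superlevel sets, so $\hat\theta$ is bounded. The filter equations then bound the other states and keep $P$ uniformly positive definite. By LaSalle's principle, $\hat G\equiv0$ on the limit set, and hence $\nabla f(\hat\theta)=0$ there. Thus $\hat\theta\to\theta^*$, and the filter states converge too.

*Step 4. Return to positive amplitude.* Fix $X(0)\in\mathcal A^0$ and $\gamma\in(0,\gamma_*)$. Let $\Theta$ be an open ball containing $\theta^*$ and the $\hat\theta$-component of the solution of (19) from $X(0)$.

In a suitable inner product, (19) contracts at a rate greater than $\gamma$ on a small closed ball about $X^0$, on which $\hat\theta\in\Theta$. By Step 2, for small $a$ the average system leaves this ball invariant and contracts it at rate $\gamma$. It therefore has an equilibrium $X^a=X^0+O(a^2)$ with a Hurwitz Jacobian. Call its region of attraction $\mathcal A^a$.

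The solution of (19) enters the interior of the ball in finite time. For small $a$ the average solution does so too, and it keeps $\hat\theta\in\Theta$. With $\Lambda=X-X^a$, it follows that $|\Lambda^{\rm ave}(t)|\le c|\Lambda(0)|e^{-\gamma t}$ for some $c$. The $\zeta$-component of the reduced field at $X^a$ is nonconstant in $s$, since $\nabla^2f<0$ near $\theta^*$. Thus all of Theorem A.1 applies to the reduced system.

*Step 5. Bound the plant state.* Let $|x(0)-l(\hat\theta(0))|<r_0<r_1<r_p$, and choose $T_1\ge1$ with $\beta(r_0,T_1)\le r_0/2$. By continuous dependence on compact sets, there is $p_0>0$ such that, for every $\theta'\in\overline\Theta$:

- If $|x-l(\theta')|\le r_0$ at the start of an interval of length $T_1$ on which $|\theta-\theta'|\le p_0$, then $x$ stays within $r_0/4$ of the solution with input frozen at $\theta'$.
- If $|\theta-\theta'|\le p_0$, then $|l(\theta)-l(\theta')|\le\min\{r_0/4,\,r_1-r_0\}$.

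Take $a$ so small that $|S|\le p_0/2$. Let $\mathcal C\subset D$ be a compact set on which $\hat\theta\in\Theta$. While $X\in\mathcal C$ we have $|d\hat\theta/d\tau|=O(\varepsilon)$, so for small $\varepsilon$ the estimate moves by at most $p_0/2$ in time $T_1$.

Induction now gives $|x-l(\hat\theta)|\le r_0$ and $|x-l(\theta)|\le r_1$ at all multiples of $T_1$. Thus, while $X\in\mathcal C$, the plant state stays in a compact set that is independent of $\varepsilon$, $\omega$ and the sample path.

*Step 6. Bound the tracking error.* Given $r'>0$, choose $T_2$ with $\beta(r_1,T_2)\le r'/2$, and put $T_3=T_1+T_2$. For $\tau\ge T_3$, freeze the input at a multiple of $T_1$ lying in $[\tau-T_3,\tau-T_2]$. Continuous dependence gives $p_1>0$ such that $|x(\tau)-l(\theta(\tau))|\le r'$ whenever the oscillation of $\theta$ on $[\tau-T_3,\tau]$ is at most $p_1$.

For small $\varepsilon$, $\hat\theta$ contributes at most $p_1/2$ to this oscillation. Since $x-l(\theta)$ is bounded,
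$$|x(\tau)-l(\theta(\tau))|\le r'+C'\operatorname{osc}\big(\chi;[\omega\tau-\omega T_3,\,\omega\tau]\big), \tag{20}$$
with $C'$ independent of $\varepsilon$ and $\omega$. The omitted interval $\tau\le T_3$ lasts at most $\varepsilon T_3$ in the time $t$.

The full and reduced versions of (18) differ by at most a constant times $|x-l(\theta)|$. Choose $r'$ first and then apply Lemma A.2(iii) to (20). For every $r>0$ this gives $\omega^*>0$ such that, for $\omega\le\omega^*$ and a.s. for small $\varepsilon$, the controller state of the full loop is an $r$-solution of the reduced system in $\mathcal C$, as defined in Appendix A.

Applying Theorem A.1, with a slightly enlarged compact set for the exit statements, we obtain the following result. Here $E_\varepsilon$ is given by (12), and $V,\mathcal R,\delta$ refer to the reduced system.

**Theorem 4.1.** *Consider (17)–(18) under Assumptions 4.1 and 4.2. Let $|x(0)-l(\hat\theta(0))|<r_p$ and $X(0)\in\mathcal A^0$. In cases (a) and (b), every $X(0)$ with $\Gamma(0)<0$ and $\hat H(0)\le0$ qualifies. Fix $\gamma$ and $\Theta$ as in Step 4. There is $a^*>0$ such that, for each $a\in(0,a^*)$, we have $V>0$, $\delta(R)$ is of exact order $\sqrt R$ as $R\to0$, and the following hold.*

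*(i) The reduced system satisfies Theorem 3.1(i) and (ii) with $\mathcal A^a$ in place of $D$. Under (S3) its state converges to $X^a$, a.s. for small $\varepsilon$.*

*(ii) Let $R<V$, and suppose that $\hat\theta\in\Theta$ on $\mathcal R(R)$, as is the case for small $R$. For each schedule and each $\vartheta>0$ there is $\omega^*>0$ such that, for $\omega\in(0,\omega^*]$, the full closed loop satisfies*
$$\limsup_{\varepsilon\to0}|E_\varepsilon-\delta(R)|\le\vartheta\quad\text{a.s.}$$
*Moreover, a.s. for small $\varepsilon$, $x$ stays in a fixed compact set for $t<T_\varepsilon$.*

*(iii) Let $R>V$, under (S1) or (S2), and let $\mathcal C\subset\mathcal A^a$ be a compact set on which $\hat\theta\in\Theta$. For all sufficiently small $\omega$, a.s. for small $\varepsilon$, the controller state of the full closed loop leaves $\mathcal C$ before $T_\varepsilon$.*

For quadratic maps, Appendix B also evaluates the threshold of this scheme.

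**Theorem 4.2.** *Consider the reduced system (18) with $f$ given by (5), and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Define $\rho$ by (16), now with*
$$y_0=f(\theta^*+S)-\mu\big(f(\theta^*+S)\big),\qquad\text{and put}\quad h=\frac{h_0h_1}{h_0+h_1}.$$
*Then $V$ does not depend on $a$ or $f^*$. With $C$ as in Theorem 3.2, we have $1/C\le\kappa\rho\le C$, and statements (i)–(iii) of that theorem hold.*

**Remark 4.1.** For quadratic $f$, the set $\mathcal R(R)$ scales linearly with $a$ in the $\tilde\theta$-direction. The condition involving $\Theta$ in Theorem 4.1(ii) therefore holds for each $R<V$ once $a$ is small.

## 5. Example

Take (18) with $n=2$, $A=\operatorname{diag}(1,\kappa)$, $a_i=a$, $q_i=q$, $c_i=1$ and $K=kI_2$. As $\kappa\to\infty$, the function $\sigma(y_0v^TNv)/\kappa$ converges uniformly to a positive continuous function of the unit vector $v$. The minimizers in (16) therefore tend to $(\pm1,0)^T$. In this direction,
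$$-\frac{y_0N_{11}}\kappa\to\frac{(s_1^2-G_0)(s_2^2-G_0)}{G_2},$$
and the limit has covariance function $r_q^2$. Theorem 4.2 gives
$$V\sim\frac{1/h_0+1/h_1}{2\kappa^2\int_0^\infty r_q(u)^2\,du}.$$

Doubling a large condition number leaves the convergence rate unchanged, but it divides the logarithm of the attainable horizon by about four. This gives a quantitative explanation for the deterioration with the condition number that Liu and Krstic (2014) observed in simulation.

## 6. Conclusions

On strictly concave quadratic maps, the Newton algorithm achieves its assigned rate from every initial state with $\Gamma(0)<0$ once $\varepsilon$ is small. At constant bandwidth, the sharp exponent of its horizon is $V$, which depends on the Hessian. A logarithmic schedule below the same threshold makes the horizon infinite. The estimates persist for stable dynamic plants under small, slow perturbations. We have not found the leading constant of $V$ for non-scalar gains or for non-quadratic maps.

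## Appendix A. Stochastic averaging on long horizons

Consider
$$\dot X=b(X,s(t)), \tag{A.1}$$
where $b$ is smooth on $D\times Q$ and $D$ is open in a Euclidean space. Assume that the average field $\mu(b(X,\cdot))$ has an equilibrium $X^*$ with a Hurwitz Jacobian and region of attraction $\mathcal A\subset D$. Put $\Lambda=X-X^*$. Fix $X(0)\in\mathcal A$ and $c,\gamma>0$ such that the average solution satisfies $|\Lambda^{\rm ave}(t)|\le c|\Lambda(0)|e^{-\gamma t}$.

### A.1. The cost of a deviation

Let $\pi$ be the invariant law of $\chi$. The generator $L$ of $\chi$ is self-adjoint on $L^2(\pi)$, with compact resolvent and spectral gap $c_*=\min c_i$. Let $\mathcal E(\psi)=\langle\psi,-L\psi\rangle$ be its Dirichlet form, and identify $F\in C(Q)$ with $F\circ\sin$. The top eigenvalue of $L+F$ is
$$\Psi(F)=\sup_{\|\psi\|_2=1}\{\pi(F\psi^2)-\mathcal E(\psi)\}. \tag{A.2}$$
It is simple, has a positive eigenfunction, and is analytic along lines in $C(Q)$.

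For a probability measure $\nu$ on $Q$, the rate function of Donsker and Varadhan (1975) is $I(\nu)=\sup_F\{\nu(F)-\Psi(F)\}$. It is nonnegative, convex and lower semicontinuous, and $I(\mu)=0$.

The first part of the next lemma is a known Bernstein-type inequality (Lezaud, 2001; Gao, Guillin, & Wu, 2014). We include its short proof.

**Lemma A.1.** *For $F\in C(Q)$,*
$$|(\nu-\mu)(F)|\le\sigma(F)\sqrt{2I(\nu)}+2\|F\|_\infty I(\nu)/c_*, \tag{A.3}$$
$$|(\nu-\mu)(F)|\le C\|F\|_\infty\sqrt{I(\nu)}, \tag{A.4}$$
*where $C$ depends only on $c_*$. If $F$ is nonconstant, then $\sigma(F)>0$. In that case put $\hat F=(F-\mu(F))/\sigma(F)$. There are probability measures $\nu^\alpha$, continuous in $\alpha\in\mathbb R$, with*
$$I(\nu^\alpha)\le\alpha^2/2,\qquad|\nu^\alpha(\hat F)-\alpha|\le\alpha^2(\|\hat F\|_\infty+|\alpha|)/(2c_*). \tag{A.5}$$
*If $F$ is even, then $\nu^\alpha$ is invariant under $s\mapsto-s$.*

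*Proof.* Let $F_0=F-\mu(F)$. Then $\sigma^2=2\langle F_0,(-L)^{-1}F_0\rangle$, which is positive unless $F$ is constant. Put $B=2\|F\|_\infty/c_*$. Split a unit vector $\psi$ into its mean and its centered part. The Cauchy–Schwarz inequality and the spectral gap give
$$\pi(F_0\psi^2)\le\sigma\sqrt{2\mathcal E(\psi)}+B\mathcal E(\psi).$$
Hence $\Psi(\alpha F_0)\le\alpha^2\sigma^2/(2(1-\alpha B))$ for $0<\alpha<1/B$. Optimizing $\nu(F_0)\le(I(\nu)+\Psi(\alpha F_0))/\alpha$, and doing the same for $-F$, gives (A.3).

Since $\sigma^2\le2\|F\|_\infty^2/c_*$, (A.4) follows when $I\le1$. It is trivial when $I>1$.

Finally, let $w=(-L)^{-1}\hat F$, so that $\mathcal E(w)=\langle\hat F,w\rangle=1/2$ and $\|w\|_2^2\le1/(2c_*)$. Let $\nu^\alpha$ be the image of $\psi^2\pi$ under $\sin$, where $\psi=(1+\alpha w)/\|1+\alpha w\|_2$. By (A.2), $I(\nu^\alpha)\le\mathcal E(\psi)\le\alpha^2/2$. Also
$$\nu^\alpha(\hat F)=\frac{\alpha+\alpha^2\pi(\hat Fw^2)}{1+\alpha^2\|w\|_2^2},$$
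which gives (A.5). If $F$ is even, so is $w$. ∎

A *control* on $[0,T]$ is a measurable family $\nu=(\nu_t)$ of probability measures on $Q$. Its cost is $J(\nu)=\int_0^TI(\nu_t)\,dt$, and it drives the system
$$\dot X=\nu_t(b(X,\cdot)). \tag{A.6}$$
Let $\mathcal R(R)$ be the closure of the set of states visited by solutions of (A.6) in $D$ that start at $X^*$, over all $T$ and all controls of cost at most $R$. Define
$$V=\sup\{R\ge0:\mathcal R(R)\text{ is a compact subset of }\mathcal A\},\qquad\delta(R)=\sup_{X\in\mathcal R(R)}|X-X^*|. \tag{A.7}$$

### A.2. The deviations that occur

We measure the distance between controls by
$$d_T(\nu,\nu')=\sup\Big|\int_0^t(\nu_{t'}-\nu'_{t'})(F)\,dt'\Big|,$$
where the supremum is over $t\le T$ and 1-Lipschitz $F$. The *window at $t$* is the control whose value at $t'\in[0,T]$ is the point mass at $s(t+t')$.

**Lemma A.2.** *Fix $T,r>0$ and a schedule of level $R$.*

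*(i) Almost surely there is $\Omega_0$ such that, for every $\varepsilon$, each window at a time $t<T_\varepsilon$ with $\Omega(t)\ge\Omega_0$ is within $r$ of a control of cost at most $R$. Also, a.s. for small $\varepsilon$, the window at $0$ is within $r$ of the constant control $\mu$.*

*(ii) Let $J(\nu)<R$ and $t_0\ge0$. Then a.s. for small $\varepsilon$, some window at a time $t\in[t_0,T_\varepsilon-T)$ is within $r$ of $\nu$.*

*(iii) There is $\ell\in(0,1]$ such that, a.s. for small $\varepsilon$ and for all $t<T_\varepsilon$,*
$$\int_t^{t+1}\operatorname{osc}\big(\chi;[(u(t')-\ell)^+,u(t')]\big)\,dt'\le r.$$

*Proof.* The process $\chi$ differs from a stationary version by an exponentially decaying term. This changes all the integrals in question by $O(1/\Omega(t))$, so we may take $\chi$ stationary.

For $u\ge0$ and $j\in\mathbb N$, let $\nu^{u,j}$ be the control given by the point masses at $\sin\chi(u+jt')$. Each schedule is Lipschitz in $t$, uniformly in $\varepsilon$. A change of variables therefore shows that the window at $t$ is within $O(1/j)$ of $\nu^{u,j}$ whenever $|u(t)-u|\le1$ and $|\Omega(t)-j|\le1$. Moreover, for any $\beta'>0$,
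$$u(t)\le t\,\Omega(t)\le e^{(R+\beta')j}\quad\text{if }t<T_\varepsilon\text{ and }j=\lfloor\Omega(t)\rfloor\text{ is large}. \tag{A.8}$$

Divide $[0,T]$ into $m$ blocks of length $\Delta=T/m$, and let a bar denote averaging over each block. Then $d_T(\nu,\bar\nu)\le2\sqrt n\,\Delta$, and $J(\bar\nu)\le J(\nu)$ by convexity. Fix $m$ with $2\sqrt n\,\Delta\le r/8$. The block controls form a compact metric space.

By the Feynman–Kac formula, the scaled logarithmic moment generating function of $\bar\nu^{u,j}$ is
$$j^{-1}\ln\big\langle1,e^{j\Delta(L+F_1)}\cdots e^{j\Delta(L+F_m)}1\big\rangle.$$
It converges to $\Delta\sum_i\Psi(F_i)$, because each normalized semigroup converges in norm to the projection onto a positive eigenfunction.

We use the following form of the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Corollary 4.6.14). If an exponentially tight family on a locally convex space has such a limit, finite and Gateaux differentiable, then it satisfies the large deviation principle with the Legendre transform of the limit as its rate. Thus $\bar\nu^{u,j}$ satisfies this principle with speed $j$ and rate $J$.

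(i) Consider the block controls at distance at least $r/2$ from all block controls of cost at most $R$. They form a compact set, on which $J\ge R+3\beta'$ for some $\beta'>0$. For large $j$, the probability that $\bar\nu^{u,j}$ lies in this set is at most $e^{-(R+2\beta')j}$. Sum over the integers $u\le e^{(R+\beta')j}$, apply the Borel–Cantelli lemma, and use (A.8). The same estimate with $R=0$ and $u=0$ proves the second assertion.

(ii) Choose $J(\nu)<R_1<R_2<R$. Call $u$ a success if $d_T(\bar\nu^{u,j},\bar\nu)<r/4$. For large $j$ its probability $p_j$ is at least $e^{-R_1j}$.

Define $\mathcal Q\psi(z)=\mathbb E_z[\mathbf 1_{\{0\text{ is not a success}\}}\psi(\chi(jT))]$. This is a contraction on $L^2(\pi)$ with $\langle1,\mathcal Q1\rangle=1-p_j$. By the spectral gap, for large $j$,
$$\|e^{j^2L}\mathcal Qe^{j^2L}\|\le1-p_j+2e^{-c_*j^2}\le1-p_j/2.$$
An interval of length $e^{R_2j}$ holds at least $e^{R_2j}/(3j^2)$ trials separated by gaps of length $2j^2$. By the Markov property, it contains no success with probability at most $\exp(-e^{(R_2-R_1)j}/(6j^2))$. A union bound over integer starting points and the Borel–Cantelli lemma show that, a.s. for large $j$, every subinterval of $[0,e^{2Rj}]$ of length $e^{R_2j}+1$ contains a success.

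Now consider the values $u(t)$ with $t\in[t_0,T_\varepsilon-T)$ and $\Omega(t)\in[j,j+1]$. Under (S1) they contain such a subinterval for $j=\lfloor1/\varepsilon\rfloor$ and small $\varepsilon$. Under (S2) they do so for each $\varepsilon$ and all large $j$, since the corresponding times fill an interval of length $(e^R-1)e^{R(j-1/\varepsilon)}$. A success there gives the required window.

(iii) The functional $Z=\int_0^{2j}\operatorname{osc}(\chi;[u-\ell,u])\,du$ is a continuous seminorm of a centered Gaussian path. If such a seminorm is at most $\varsigma$ on the Cameron–Martin unit ball, then $\mathbb P\{Z>\mathbb EZ+z\}\le e^{-z^2/(2\varsigma^2)}$ (Ledoux, 2001, Theorem 7.1).

An element of this ball is the response of the stable OU filter to an input of $L^2$ norm at most one. Its derivative therefore has $L^2$ norm at most $C$, which gives $\varsigma\le C\ell\sqrt j$. Also $\mathbb EZ\le rj/4$ for small $\ell$. Hence
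$$\mathbb P\{Z>rj/2\}\le\exp\big(-r^2j/(32C^2\ell^2)\big)\le e^{-(R+2)j}$$
for small $\ell$. Sum over the integer translates up to $e^{(R+1)j}$ and apply the Borel–Cantelli lemma. By (A.8), for large $j=\lfloor\Omega(t)\rfloor$ the interval $[u(t),u(t+1)]$ lies in one of these translates, and $dt'\le du/j$ on it. ∎

### A.3. The averaging theorem

The *defect* of an absolutely continuous path is its derivative minus the right side of the equation considered.

**Lemma A.3.** *(i) Given a compact $\mathcal C\subset D$ and $T,\vartheta>0$, there is $r>0$ with the following property. Suppose that two paths solve (A.6) up to defects of $L^1$ norm at most $r$, and that their controls and initial states are within $r$. Then on $[0,T]$ they stay within $\vartheta$ of each other for as long as both are defined and a given one of them stays in $\mathcal C$.*

*(ii) Given a compact $\mathcal C\subset\mathcal A$ and $R\ge0$, there are $C,\gamma_0>0$ with the following property. For every $T$, any two solutions of (A.6) that stay in $\mathcal C$ on $[0,T]$ under the same control, of cost at most $R$, satisfy $|X(T)-X'(T)|\le Ce^{-\gamma_0T}$.*

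*Proof.* (i) We may assume that the closed $\vartheta$-neighborhood of $\mathcal C$ lies in $D$, and we work until the distance between the paths first reaches $\vartheta$. Freezing $X$ on each of $m$ blocks gives
$$\Big|\int_0^t(\nu_{t'}-\nu'_{t'})\big(b(X(t'),\cdot)\big)\,dt'\Big|\le C(1/m+mr).$$
Apply Gronwall's inequality, choosing first $m$ large and then $r$ small.

(ii) Choose an inner product and a closed ball $\mathcal B\subset\mathcal A$ about $X^*$ on which the average field contracts at a rate $2\gamma_0>0$. In this norm, while both solutions lie in $\mathcal B$, (A.4) gives
$$\tfrac d{dt}|X-X'|\le\big(-2\gamma_0+C\sqrt{I(\nu_t)}\big)|X-X'|\le\big(-\gamma_0+C'I(\nu_t)\big)|X-X'|.$$
At other times the growth rate is bounded by a Lipschitz constant of $b$ on $\mathcal C$. It thus suffices to bound the time spent outside $\mathcal B$ independently of $T$.

Attraction is uniform on $\mathcal C$. By (i) and (A.4), there are $T_0,J_0>0$ such that a solution starting in $\mathcal C$, with cost at most $J_0$ on $[0,2T_0]$, lies in $\mathcal B$ on $[T_0,2T_0]$. At most $2R/J_0$ of the intervals $[(i-1)T_0,(i+1)T_0]$ have cost above $J_0$. So each solution spends at most $T_0(2+2R/J_0)$ outside $\mathcal B$. ∎

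An *$r$-solution in $\mathcal C$* is a path from $X(0)$, followed until time $T_\varepsilon$ or until it leaves $\operatorname{int}\mathcal C$, whose defect in (A.1) has $L^1$ norm at most $r$ on every interval of length at most one. The exact solution is an $r$-solution for every $r$ and $\mathcal C$.

**Theorem A.1.** *Consider (A.1) under the assumptions above, and let $\mathcal C\subset\mathcal A$ be compact.*

*(i) $V>0$ and $\delta(R)=O(\sqrt R)$ as $R\to0$. This order is exact if $b(X^*,\cdot)\not\equiv0$.*

*(ii) Let $R<V$, and let $\operatorname{int}\mathcal C$ contain $\mathcal R(R)$ and the average trajectory. For every $\vartheta>0$ there is $r>0$ such that, a.s. for small $\varepsilon$, every $r$-solution stays in $\operatorname{int}\mathcal C$ on $[0,T_\varepsilon)$ and satisfies $|E_\varepsilon-\delta(R)|\le4\vartheta$.*

*(iii) Let $R>V$. There is $r>0$ such that, a.s. for small $\varepsilon$, every $r$-solution leaves $\operatorname{int}\mathcal C$ before $T_\varepsilon$.*

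*(iv) Under (S3), a.s. for small $\varepsilon$, the exact solution converges to $X^*$.*

*Proof.* (i) In the ball $\mathcal B$ and its norm, (A.4) gives
$$\tfrac d{dt}|\Lambda|^2\le-4\gamma_0|\Lambda|^2+C|\Lambda|\sqrt{I(\nu_t)}\le C'I(\nu_t).$$
For small $R$, solutions from $X^*$ therefore stay in $\mathcal B$, and $\delta(R)\le C\sqrt R$.

For the lower bound, let $F$ be a nonzero component of $b(X^*,\cdot)$. It has zero mean, so it is nonconstant. Apply the constant control $\nu^\alpha$ on $[0,1]$, with $\alpha=\sqrt{2R}$. By (A.5), $\delta(R)\ge\sigma(F)\alpha-C\alpha^2-C\delta(R)$, which proves the claim.

For the rest of the proof, let $\mathcal C'\subset\mathcal A$ be a compact neighborhood of $\mathcal C$. Take $\vartheta$ so small that $\mathcal C'$ contains the $3\vartheta$-neighborhood of $\mathcal C$.

(ii) We may also assume that $\mathcal C$ contains the $3\vartheta$-neighborhoods of $\mathcal R(R)$ and of the average trajectory. Choose $T$ so that the bound in Lemma A.3(ii) for $\mathcal C'$ is at most $\vartheta$. Take $r$ and $\varepsilon$ small enough to apply Lemmas A.2(i) and A.3(i). On $[0,T]$, the path is then within $\vartheta$ of the average solution.

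Let $T\le t<T_\varepsilon$, and suppose that the path has stayed in $\mathcal C$ up to time $t$. The window at $t-T$ is close to a control of cost at most $R$. The solution under this control from $X(t-T)$ stays within $\vartheta$ of the path, and hence in $\mathcal C'$. The solution under the same control from $X^*$ stays in $\mathcal R(R)$. By the choice of $T$,
$$\operatorname{dist}(X(t),\mathcal R(R))\le2\vartheta. \tag{A.9}$$
So the path never reaches $\partial\mathcal C$, and $E_\varepsilon\le\delta(R)+2\vartheta$.

If $R=0$, then $T_\varepsilon=\infty$ and $E_\varepsilon\ge0=\delta(0)$. If $R>0$, some control of cost less than $R$ steers $X^*$ to a point $Z$ with $|Z-X^*|\ge\delta(R)-\vartheta$. The cost can be made strictly less than $R$ by mixing the control with a small multiple of $\mu$, using convexity and Lemma A.3(i).

Precede this control by a long stretch of the control $\mu$, which costs nothing. All solutions from $\mathcal C$ then lie in a common compact subset of $D$ and end within $\vartheta$ of $Z$. Choose $t_0$ with $c|\Lambda(0)|e^{-\gamma t_0}\le\vartheta$. After decreasing $r$, Lemmas A.2(ii) and A.3(i) show that the path comes within $2\vartheta$ of $Z$ at a time in $[t_0,T_\varepsilon)$. Thus $E_\varepsilon\ge\delta(R)-4\vartheta$.

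(iii) Take $R'\in(V,R)$. The closed set $\mathcal R(R')$ is not contained in $\mathcal C'$, so a control of cost at most $R'$ steers $X^*$ to a point $Z\in D\setminus\mathcal C'$. By the preceding paragraph, a path that stayed in $\operatorname{int}\mathcal C$ until $T_\varepsilon$ would come within $2\vartheta$ of $Z$. This is impossible.

(iv) By (ii), a.s. for small $\varepsilon$ the solution stays in a fixed $\mathcal C$ forever. Since $\Omega(t)\to\infty$, Lemma A.2(i) applies with every $T$ and $r$ at all sufficiently late times. Thus (A.9) eventually holds for every $\vartheta$, and $\mathcal R(0)=\{X^*\}$. ∎

## Appendix B. Find the threshold for quadratic maps

We prove Theorems 3.2 and 4.2 together. Constants $C$ depend only on $n,q_i,c_i,\bar a_i$ and the gains. The notation for the two schemes is as follows.

- For (8), put $Y=|f^*|+a^2\lambda_{\max}$, $\zeta\equiv0$ and $\varphi(t)=he^{-ht}$.
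- For (18), put $Y=a^2\lambda_{\max}$, and let $\varphi$ be the convolution of $h_0e^{-h_0t}$ with $h_1e^{-h_1t}$.

In both cases $\int_0^\infty\varphi=1$ and $\int_0^\infty\varphi^2=h/2$.

*Step 1. Estimate $\rho$.* For $|v|=1$, let $F_v=-y_0v^TNv$. The polynomial $a^2F_v/Y$ is the product of the nonzero polynomial $-y_0/Y$ and the nonconstant polynomial $a^2v^TNv$. Hence it is nonconstant. This remains true for all positive semidefinite $A$ with $Y>0$, and the resulting family of polynomials is compact. Since $\sigma$ is continuous and positive on this family,
$$\frac Y{Ca^2}\le\sigma(F_v)\le\frac{CY}{a^2},\qquad\|F_v\|_\infty\le C\sigma(F_v),\qquad\frac\rho C\le\frac{a^2\lambda_{\min}}Y\le C\rho. \tag{B.1}$$
This proves the stated bounds on $\rho$. In particular, $\rho\le C$.

*Step 2. Write the controlled system.* Start at the equilibrium and apply a control of cost at most $R$. Put
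$$y_t(s)=f(\hat\theta(t)+S)-\zeta(t),\qquad d(t)=(\nu_t-\mu)(My_t).$$
At $t=0$ this agrees with the earlier definitions of $y_0$. By (9),
$$P(t)-A=-\int_0^t\varphi(t-t')(\nu_{t'}-\mu)(Ny_{t'})\,dt'. \tag{B.2}$$
For (8), the remaining equation is
$$\dot{\tilde\theta}=KP^{-1}(-A\tilde\theta+d). \tag{B.3}$$
For (18), with $\tilde\zeta=\zeta-\mu(f(\theta^*+S))$, we have
$$\dot{\tilde\theta}=KP^{-1}\hat G,\qquad\dot{\hat G}=h_1(-\hat G-A\tilde\theta+d),\qquad\dot{\tilde\zeta}=h_2\big(-\tilde\zeta-\tfrac12\tilde\theta^TA\tilde\theta+(\nu_t-\mu)(y_t)\big). \tag{B.4}$$
In the variables $\tilde\theta/a$, $\hat G/a$ and $\tilde\zeta/a^2$, the controlled version of (18) contains neither $a$ nor $f^*$. This proves the independence statement in Theorem 4.2, and also Remark 4.1.

Define
$$\xi(t)=\sup_{t'\le t}\frac{\|y_{t'}-y_0\|_\infty}Y,\qquad w(t)^2=\sup_{t'\le t}\frac{\tilde\theta(t')^TA\tilde\theta(t')}Y.$$
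While $\xi\le1$, we have $\|y_t\|_\infty\le CY$. Then (A.4), (B.1), (B.2) and the Cauchy–Schwarz inequality give
$$|d|\le C(Y/a)\sqrt{I(\nu_t)},\qquad\|P-A\|\le C\lambda_{\min}\sqrt R/\rho. \tag{B.5}$$
For a sharper bound, apply (A.3) to $F_v$ and (A.4) to $(y_t-y_0)v^TNv$. Since $\sigma(F_v)\le v^TAv/\rho$,
$$|v^T(P-A)v|\le\frac{v^TAv}\rho\Big[(1+C\xi)\sqrt{hR}+CR\Big]. \tag{B.6}$$
Finally, $y_t-y_0=-\frac12\tilde\theta^TA\tilde\theta-\tilde\theta^TAS-\tilde\zeta$, where $\tilde\zeta=0$ for (8) and $|\tilde\zeta|\le CY(w^2+\sqrt R)$ for (18). Hence
$$\xi\le C(w+w^2+\sqrt R). \tag{B.7}$$

To prove $V\ge R$, it suffices to show that all these solutions are uniformly bounded, with $P$ uniformly positive definite. Indeed, $\mathcal R(R)$ is then a compact subset of $D$. It is forward invariant under the average flow, since the control $\mu$ is free. An average solution that stays in it converges, by (10) or by the argument for case (a) in Section 4. Note that $\xi\le1$ already bounds $\hat G$, $\hat H$ and $P$ from above in norm.

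*Step 3. Prove (i).* Take $R=\vartheta^2\rho^2$ for a small constant $\vartheta$. While $\xi\le1$, (B.5) gives
$$P\ge A/2,\qquad\|P^{-1}A-I_n\|\le C\vartheta,\qquad\|A^{-1}d\|_{L^2}\le Ca\vartheta.$$
Use the variable $\tilde\theta$ in (B.3), and the variables $(\tilde\theta,A^{-1}\hat G)$ in (B.4). Each system is then an $O(\vartheta)$ perturbation of a Hurwitz linear system that depends only on the gains, driven by the input $A^{-1}d$.

A quadratic Lyapunov function gives $|\tilde\theta|\le Ca\vartheta$, so $w\le C\vartheta$. By (B.7), $\xi\le C\vartheta\le1/2$ for small $\vartheta$. By continuity $\xi$ never reaches $1$, and the bounds hold for all time. Hence $V\ge\vartheta^2\rho^2$.

*Step 4. Prove (ii).* Let $v$ attain the minimum in (16), and let $\nu^\alpha$ be the measures of Lemma A.1 for the even function $F_v$. For $\vartheta\in(0,1]$, apply on $[0,T]$ the control
$$\nu_t=\nu^{\alpha(t)},\qquad\alpha(t)=-\frac{2(1+\vartheta)\rho}h\,\varphi(T-t).$$
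By (A.5), its cost is at most $(1+\vartheta)^2\rho^2/h$.

These measures are symmetric, $M$ is odd, and $y_t$ is even when $\tilde\theta=0$. Therefore $d$, $\tilde\theta$ and $\hat G$ stay at zero. Since $|\alpha|\le C\rho$, (A.4) and (B.4) give $|\tilde\zeta|\le CY\rho$. The contribution of $\tilde\zeta$ to (B.2) is thus at most $CY\rho^2/a^2\le C\sigma(F_v)\rho^2$.

If the solution stayed in $D$ up to time $T$, then (A.5) and (B.2) would give
$$v^TP(T)v\le\sigma(F_v)\,\rho\Big[1-(1+\vartheta)\frac2h\int_0^T\varphi^2+C\rho\Big],$$
with $C$ independent of $\vartheta$ and $T$. For small $\rho$, take $\vartheta=2C\rho$ and $T$ large. The right side is then negative, so $P$ must approach a singular matrix before time $T$, and $\Gamma$ is unbounded. Hence $V\le(1+2C\rho)^2\rho^2/h$, which proves (ii).

*Step 5. Prove (iii).* Let $K=kI_n$. Fix $\vartheta\in(0,1/2)$ and take $R=(1-2\vartheta)^2\rho^2/h$. Constants $C_\vartheta$ may also depend on $\vartheta$. For small $\rho$, and while $\xi\le\rho^{1/3}$, (B.6) gives $\vartheta A\le P\le2A$. By (B.1) and (B.5),
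$$\int d^TP^{-1}d\,dt\le\frac{CY^2R}{a^2\vartheta\lambda_{\min}}\le C_\vartheta Y\rho. \tag{B.8}$$

For (B.3), completing the square gives $\frac d{dt}\tilde\theta^TA\tilde\theta\le\frac k2d^TP^{-1}d$. Thus $w^2\le C_\vartheta\rho$.

For (B.4), put
$$U=\tfrac12\tilde\theta^TA\tilde\theta+\frac k{2h_1}\hat G^TP^{-1}\hat G,\qquad z=\|P^{-1/2}\dot PP^{-1/2}\|.$$
The cross terms cancel, and Young's inequality gives
$$\dot U\le-k\Big(1-\frac z{2h_1}\Big)\hat G^TP^{-1}\hat G+k\hat G^TP^{-1}d\le\frac{z^2}{4h_1}U+\frac k2d^TP^{-1}d.$$
Here $\varphi(0)=0$ and $\dot\varphi\in L^1$. Differentiating (B.2) and using (A.4) gives $\|\dot P\|_{L^2}\le C(Y/a^2)\sqrt R\le C\lambda_{\min}$. Therefore $\int z^2\,dt\le C_\vartheta$. Gronwall's inequality and (B.8) again give $w^2\le C_\vartheta\rho$.

In both cases (B.7) yields $\xi\le C_\vartheta\sqrt\rho<\rho^{1/3}$ for small $\rho$, so the bounds hold for all time. Hence $V\ge(1-2\vartheta)^2\rho^2/h$ once $\rho$ is below a threshold that does not depend on $H$, $f^*$ or $a$. Since $\vartheta$ is arbitrary, this and Step 4 prove (iii). ∎
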